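# Iterative versus Tikhonov regularization with a general penalty term—sharp bounds and counterexamples for $L^1$ and $TV$ regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare, in norm, the iterative method of Boţ and Hein with Tikhonov regularization for the same linear equation and the same $s$-convex penalty. If both use the discrepancy principle, the $s$th power of the distance between their results has a majorant that is integrable with respect to $\mathrm d\delta/\delta$, where $\delta$ is the noise level. For $s=2$ this weak relation is sharp on the logarithmic scale. For the $TV+L^2$ penalty in dimension $d\geqslant3$ and every $\theta>1/2$, we construct a compact operator and a solution for which Tikhonov regularization with a sufficiently large discrepancy constant has error $O(\delta|\ln\delta|^{1/2})$. Yet, for suitable data and bounded step sizes, every iterate has error at least $c|\ln\delta|^{-\theta}$. For $d=2$ the same holds with $\theta>1$. If the data space is a Hilbert space, the steps are capped and the penalty is subdifferentiable at the solution, then the worst-case error of the iteration is at most a multiple of the $s$th root of the worst-case Tikhonov error. An example with the $L^1+L^2$ penalty shows that this exponent is optimal for $s=2$.

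## 1. Introduction

Let $A:\mathcal X\longrightarrow\mathcal Y$ be a bounded linear operator between real Banach spaces. We wish to solve

$$Ax=y \tag{1}$$

from data $y^\delta$ which are *admissible*, meaning that $\|y^\delta-y\|\leqslant\delta$. Prior information is encoded in an $s$-convex penalty $P$. For $1<p<\infty$, Tikhonov regularization uses

$$x_\alpha^\delta:=\arg\min\Big\{\frac1p\|Ax-y^\delta\|^p+\alpha P(x)\Big\}.$$

Boţ and Hein [2] proposed a cheaper substitute. With the duality mapping $J_p$ of $\mathcal Y$ and the conjugate functional $P^*$, it reads

$$\lambda_0:=0,\qquad x_n^\delta:=\nabla P^*(A^\star\lambda_n),\qquad r_n:=Ax_n^\delta-y^\delta,\qquad \lambda_{n+1}:=\lambda_n-\mu_nJ_p(r_n). \tag{2}$$

They proved that (2), stopped by the discrepancy principle, is a regularization method. From experiments with the penalties

$$P(x)=R(x)+\frac1{2\beta}\|x\|_{L^2(\Omega)}^2,\qquad R=\|\cdot\|_{L^1(\Omega)}\quad\text{or}\quad R=TV, \tag{3}$$

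they concluded that it reproduces the features of Tikhonov solutions with the same penalty. We ask how far this conclusion can be turned into a theorem.

The existing evidence is favourable. The convergence theory was extended in [9, 14]. For Hilbert data spaces, error bounds of the order known from Tikhonov regularization were obtained under source conditions in [10] and, closest to our setting, by Jin [7, 8]; see [11] for a related scheme. Under structural assumptions, the associated flow is equivalent to variational regularization [4] or selects no wrong variables [12]. In linear regression with a quadratic penalty, early stopping is never worse than Tikhonov regularization by more than a constant factor [16]. For general convex problems, the norms along the gradient and ridge paths are compared in [17], and a close resemblance of implicit and explicit paths is observed numerically in [13].

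However, equal upper bounds do not imply comparable errors on a given problem. Our results are as follows.

- Under the basic assumptions of [2], the distance between the two regularized solutions has a majorant in $L^s(\mathrm d\delta/\delta)$. No source condition is needed (theorem 3.1).
- For $R=TV$ in dimension $d\geqslant2$, Tikhonov regularization can converge almost linearly while (2), with bounded steps and any stopping rule, has a worst-case error of logarithmic size. For $d\geqslant3$ the example reaches every logarithmic exponent that theorem 3.1 permits. A variant has an injective operator (theorem 6.2).
- For Hilbert data spaces, capped steps and $\partial P(x^\dagger)\neq\emptyset$, at most an $s$th root is lost (theorem 3.2). For $R=\|\cdot\|_{L^1}$ this loss occurs, up to a logarithm (theorem 6.1).

Theorem 3.2 is a short variation on Jin's analysis. To our knowledge, theorem 3.1 and the lower bounds are new. In each example the operator and the solution are fixed, and the bounds hold for all small $\delta$.

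Section 2 fixes the setting and section 3 proves the comparison results. Section 4 studies a model with five unknowns, from which section 5 builds ill-posed problems. Section 6 treats the two penalties (3).

## 2. Motivation—the two regularization schemes

We work under the assumptions of [2].

(A1) $\mathcal Y$ is smooth.

(A2) $\mathcal X$ is reflexive.

(A3) $P$ is proper, lower semicontinuous and $s$-convex for some $s\geqslant2$. That is, for some $G_s>0$, all $x,z\in\mathcal X$ and $0<t<1$,
$$P((1-t)x+tz)+t(1-t)\frac{G_s}s\|x-z\|^s\leqslant(1-t)P(x)+tP(z).$$

(A4) Equation (1) has a solution in $\operatorname{dom}P$.

By [18, corollary 3.5.11], $P^*$ is finite and Fréchet differentiable, and for $x=\nabla P^*(x^*)$,

$$P(z)-P(x)-\langle x^*,z-x\rangle\geqslant\frac{G_s}s\|z-x\|^s,\qquad z\in\mathcal X. \tag{4}$$

Moreover, $P$ has a unique minimizer on each closed convex set meeting $\operatorname{dom}P$. Let $x^\dagger$ be the solution of (1) with least penalty. A nonzero starting point $x_0^*$, as allowed in [2], amounts to replacing $P$ by $P-\langle x_0^*,\cdot\rangle$.

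Put $\Delta(\lambda):=P(x^\dagger)+P^*(A^\star\lambda)-\langle\lambda,y\rangle\geqslant0$. The Bregman distance at step $n$ is

$$\Delta_n:=\Delta(\lambda_n)=P(x^\dagger)-P(x_n^\delta)+\langle\lambda_n,Ax_n^\delta-y\rangle, \tag{5}$$

and $\Delta_0=P(x^\dagger)-\min P$.

Fix $\tau>1$ and let $N$ be the first index with $\|r_N\|\leqslant\tau\delta$. With $C_n:=\|r_n\|^{p-1}(\|r_n\|-\delta)$, the step sizes of algorithms 4.1 and 6.1 in [2] are the following.

(R1) $\mu_n:=\min\{G_sC_n^{s-1}\|A^\star J_p(r_n)\|^{-s},\ \bar\mu\|r_n\|^{s-p}\}$, where $0<\bar\mu\leqslant\infty$.

(R2) $\mu_n$ is the largest minimizer on $[0,\bar\mu\|r_n\|^{s-p}]$, where $0<\bar\mu<\infty$, of
$$\mu\mapsto P^*\big(A^\star(\lambda_n-\mu J_p(r_n))\big)+\mu\langle J_p(r_n),Ax_n^\delta\rangle-\mu C_n.$$

For both rules $N$ is finite, and there is $\gamma\in(0,1]$, independent of $\delta$ and $y^\delta$, such that

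$$\Delta_{n+1}\leqslant\Delta_n-\gamma\mu_n\|r_n\|^p,\qquad n<N. \tag{6}$$

For (R1) this is [2, (8) and lemmas 4.1, 4.2]. For (R2), [2, remark 6.1] gives a decrease of at least $c\|r_n\|^s\geqslant(c/\bar\mu)\mu_n\|r_n\|^p$.

The Tikhonov solution with discrepancy constant $\tau'>1$ is

$$x_T^\delta:=\arg\min\{P(x):\|Ax-y^\delta\|\leqslant\tau'\delta\}.$$

Recall that the residual of $x_\alpha^\delta$ is continuous and nondecreasing in $\alpha$. If $\|r_0\|>\tau'\delta$, it takes the value $\tau'\delta$, and for such $\alpha$ we have $x_\alpha^\delta=x_T^\delta$.

When $\mathcal Y$ is a Hilbert space and $p=2$, both methods produce elements $\nabla P^*(A^\star\lambda)$. For Tikhonov regularization, $\lambda$ is a multiple of the present residual. In (2) it is a weighted sum of all earlier residuals. Our examples exploit this memory: a harmless component, active for a short time, later causes the iteration to switch on a harmful one.

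## 3. Comparison results

For $\rho>0$ let $z_\rho$ minimize $P$ subject to $\|Ax-y\|\leqslant\rho$, and set

$$\psi(\rho):=P(x^\dagger)-P(z_\rho).$$

Penalty defects of this kind are studied in [6]. The function $\psi$ is nonnegative, concave and nondecreasing, and it equals $\Delta_0$ for large $\rho$. As $\rho\to0$, the weak cluster points of the bounded family $z_\rho$ solve (1), so $\psi(\rho)\to0$ by lower semicontinuity. Frullani's formula therefore gives

$$\int_0^\infty\big(\psi(b\delta)-\psi(a\delta)\big)\frac{\mathrm d\delta}\delta=\Delta_0\ln\frac ba,\qquad0<a<b. \tag{7}$$

The Young–Fenchel inequality at $z_\rho$ and formula (5) yield, respectively,

$$\Delta_n\geqslant\psi(\rho)-\rho\|\lambda_n\|\quad\text{for all }\rho>0,\qquad\Delta_n\leqslant\psi(\rho)+\rho\|\lambda_n\|\quad\text{if }\|Ax_n^\delta-y\|\leqslant\rho. \tag{8}$$

**Theorem 3.1.** *Let (A1)–(A4) hold and use (R1) or (R2). There is a continuous function $H\geqslant0$, with $H(\delta)\to0$ as $\delta\to0$, such that for all admissible data*

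$$\frac{G_s}s\|x_N^\delta-x_T^\delta\|^s\leqslant H(\delta),\qquad\text{and}\qquad\int_0^\infty H(\delta)\frac{\mathrm d\delta}\delta\leqslant C\,\big(P(x^\dagger)-\min P\big).$$

*The constant $C$ depends only on $\gamma$, $\tau$ and $\tau'$.*

**Proof.** We bound $\|\lambda_n\|$ by the length of the dual path, as is customary for greedy algorithms [5]. For $\rho\geqslant\tau\delta$ let $n(\rho)\leqslant N$ be the first index with $\|r_n\|\leqslant\rho$. Define

$$L(\rho):=\sum_{n<n(\rho)}\mu_n\|r_n\|^{p-1}\geqslant\|\lambda_{n(\rho)}\|,\qquad\chi(\rho):=\psi(2\rho)-\psi(\gamma\rho/2),$$

$$\Phi(\rho):=\Delta_{n(\rho)}+\gamma\rho L(\rho)-\psi(\gamma\rho/2).$$

The two inequalities (8), with radii $\gamma\rho/2$ and $2\rho$, show that

$$\frac\gamma2\rho L(\rho)\leqslant\Phi(\rho)\leqslant3\rho L(\rho)+\chi(\rho). \tag{9}$$

For $n(2\rho)\leqslant n<n(\rho)$ the residual exceeds $\rho$. Hence (6) gives $\Delta_{n(\rho)}\leqslant\Delta_{n(2\rho)}-\gamma\rho(L(\rho)-L(2\rho))$, that is,

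$$\Phi(\rho)\leqslant\Phi(2\rho)-\gamma\rho L(2\rho)+\psi(\gamma\rho)-\psi(\gamma\rho/2).$$

By (9), $6\rho L(2\rho)\geqslant\Phi(2\rho)-\chi(2\rho)$. With $q:=1-\gamma/6\geqslant\gamma/6$ we obtain

$$\Phi(\rho)\leqslant q\,\Phi(2\rho)+\chi(\rho)+q\,\chi(2\rho).$$

For large $\rho$ we have $n(\rho)=0$ and $\Phi(\rho)\leqslant\Delta_0$. Iterating from $\rho=\tau\delta$ and using (9) once more,

$$\delta\|\lambda_N\|\leqslant\frac4\gamma\sum_{k\geqslant0}q^k\chi(2^k\tau\delta)=:H_1(\delta).$$

Now $P(x_T^\delta)\leqslant P(z_{(\tau'-1)\delta})$ and $P(x_N^\delta)\geqslant P(z_{(\tau+\tau')\delta})$. Also $\|A(x_T^\delta-x_N^\delta)\|\leqslant(\tau+\tau')\delta$. Thus (4) gives the first inequality with

$$H(\delta):=\psi((\tau+\tau')\delta)-\psi((\tau'-1)\delta)+(\tau+\tau')H_1(\delta).$$

The integral bound follows from (7). The series converges uniformly, so $H$ is continuous and tends to zero. □

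**Remark 3.1.** Suppose that the worst-case error of $x_T^\delta$ is $O(\delta^\nu)$ for some $\nu>0$. Then the worst-case error of $x_N^\delta$ cannot stay above $c|\ln\delta|^{-1/s}$ for all small $\delta$. Theorem 6.2 will show that, for $s=2$, it can stay above $c|\ln\delta|^{-\theta}$ for any $\theta>1/2$.

Since $x_T^\delta\to x^\dagger$, theorem 3.1 also gives the regularization property of (R2), which was left open in [2, remark 6.1].

The stability theorem of [2] assumes that the solution lies in $\operatorname{int}(\operatorname{dom}P)$. This implies $\partial P(x^\dagger)\ne\emptyset$, which permits a comparison at each noise level.

**Theorem 3.2.** *In the setting of theorem 3.1, let $\mathcal Y$ be a Hilbert space, $p=2$, $\bar\mu<\infty$ and $\partial P(x^\dagger)\neq\emptyset$. Then there is $C$ such that, for $0<\delta\leqslant1$,*

$$\sup_{y^\delta}\|x_N^\delta-x^\dagger\|\leqslant C\Big(\sup_{y^\delta}\inf_{\alpha>0}\|x_\alpha^\delta-x^\dagger\|\Big)^{1/s},$$

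*where the suprema run over all admissible data.*

**Proof.** We may assume $\Delta_0>0$. Concavity then gives $\psi(\delta)\geqslant\psi(1)\delta>0$. We first prove $\Delta_N\leqslant C\psi(\delta)$, following the idea in [7, 8] of tracking the distance to a dual element.

Let $\bar\lambda$ minimize $\Delta(\lambda)+\delta\|\lambda\|$ and put $\bar x:=\nabla P^*(A^\star\bar\lambda)$. Optimality means that $\|A\bar x-y\|\leqslant\delta$ and $\langle\bar\lambda,A\bar x-y\rangle=-\delta\|\bar\lambda\|$. Hence

$$\Delta(\bar\lambda)+\delta\|\bar\lambda\|=P(x^\dagger)-P(\bar x)\leqslant\psi(\delta).$$

By (4) and (6) the residuals are uniformly bounded, so $\mu_n\leqslant M$ for some $M$. Set $E^2:=\|\bar\lambda\|^2+M\Delta_0/\gamma$. Then $\delta E\leqslant C\psi(\delta)$ and $\sum_{n<N}\mu_n^2\|r_n\|^2\leqslant M\Delta_0/\gamma$. Convexity of $\Delta$ gives

$$\langle Ax_n^\delta-y,\lambda_n-\bar\lambda\rangle\geqslant\Delta_n-\psi(\delta). \tag{10}$$

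Suppose that $\Delta_N>\psi(\delta)+\delta E$. If $n<N$ and $\|\lambda_n-\bar\lambda\|\leqslant E$, then (6) and (10) imply $\langle r_n,\lambda_n-\bar\lambda\rangle\geqslant0$. Therefore

$$\|\lambda_{n+1}-\bar\lambda\|^2\leqslant\|\lambda_n-\bar\lambda\|^2+\mu_n^2\|r_n\|^2.$$

By induction $\|\lambda_N-\bar\lambda\|\leqslant E$, and (10) gives $\Delta_N\leqslant\psi(\delta)+(\tau+1)\delta E$. So $\Delta_N\leqslant C\psi(\delta)$ in either case.

Finally, take $\xi\in\partial P(x^\dagger)$ and the admissible data $y^\delta=Az_\delta$. For every $\alpha$ we have $P(x_\alpha^\delta)\leqslant P(z_\delta)$, whence

$$\psi(\delta)\leqslant P(x^\dagger)-P(x_\alpha^\delta)\leqslant\|\xi\|\,\|x_\alpha^\delta-x^\dagger\|.$$

Together with (4), this proves the claim. □

## 4. A model problem with five unknowns

From now on $p=s=2$. In this section $|\cdot|$ is the Euclidean norm and all constants are absolute. Fix $0<\kappa\leqslant\hat\kappa\leqslant1/9$ and $0\leqslant\varepsilon\leqslant\kappa$. Let $B=B_\varepsilon\in\mathbb R^{5\times5}$ have the columns

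$$b_i:=e_i\quad(i=1,2,3),\qquad b_4:=2e_1-2e_2+\varepsilon e_4,\qquad b_5:=\tfrac89(2e_2-e_3)+\varepsilon e_5.$$

Then $\|B\|^2\leqslant15$ and $|b_i|\leqslant3$. We identify $\mathbb R^3$ with the span of $e_1,e_2,e_3$. The solution, data and penalty are

$$u^\dagger:=(5,1,1,0,0),\qquad w:=Bu^\dagger=(5,1,1),\qquad Q(u):=\sum_{i=1}^5|u_i|+\frac\kappa2\sum_{i=1}^4u_i^2+\frac{\hat\kappa}2u_5^2.$$

With $S(z):=\operatorname{sign}(z)(|z|-1)_+$, the map $U(v):=\nabla Q^*(B^\top v)$ has the components

$$U_i(v)=\kappa^{-1}S(\langle b_i,v\rangle)\quad(i\leqslant4),\qquad U_5(v)=\hat\kappa^{-1}S(\langle b_5,v\rangle).$$

Since $U((1,1,1)+\kappa w)=u^\dagger$, the vector $u^\dagger$ minimizes $Q$ subject to $Bu=w$.

We shall use the following scalar estimate. If $u=S(z)/\kappa$, then $z-\kappa u\in\partial|\cdot|(u)$. By monotonicity,

$$(z-\bar z)(u-\bar u)\geqslant\kappa u(u-\bar u)\geqslant-\kappa\bar u^2/4\qquad\text{whenever }\bar z\in\partial|\cdot|(\bar u). \tag{11}$$

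The first lemma says that Tikhonov regularization does not use the fifth unknown.

**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $\varepsilon=0$, $\kappa\leqslant c_0$, $t>0$ and $\min\{1,t\}|\eta|\leqslant c_0$. Then the minimizer $u$ of $\frac t2|Bu-w-\eta|^2+Q(u)$ satisfies*

$$u_5=0,\qquad|u-u^\dagger|\leqslant C|Bu-w|,\qquad|Bu-w|\leqslant C\min\{1,|\eta|+1/t\}.$$

*If $t\geqslant1$, then also $u_4=0$.*

**Proof.** We may assume $\eta\in\mathbb R^3$. With $v:=t(w+\eta-Bu)$, the optimality condition is $u=U(v)$.

Let $t\geqslant2$. Take $u_4=u_5=0$ and $u_i=(t(w_i+\eta_i)-1)/(t+\kappa)\in(0,6)$ for $i\leqslant3$. Then $v_i=1+\kappa u_i$ for $i\leqslant3$, so $\langle b_4,v\rangle=O(\kappa)$ and $\langle b_5,v\rangle=8/9+O(\kappa)$. For small $c_0$ this $u$ is the minimizer, and $|u-u^\dagger|=|Bu-w|\leqslant|\eta|+|v|/t$.

Let $t<2$. As in the primal–dual witness method [15], we first minimize under the constraint $u_5=0$. Then $u_i=U_i(v)$ for $i\leqslant4$. Consider the following curves.

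| $t$ | $\pi(t)$ | $t\,\tilde u(t)$ |
|---|---|---|
| $[0,\frac18]$ | $(5t,\ t,\ t)$ | $0$ |
| $[\frac18,\frac14]$ | $(3t+\frac14,\ 3t-\frac14,\ t)$ | $(t-\frac18)e_4$ |
| $[\frac14,\frac12]$ | $(1,\ \frac12,\ t)$ | $(6t-\frac32)e_1+(\frac14-\frac t2)e_4$ |
| $[\frac12,1]$ | $(1,\ t,\ t)$ | $(5t-1)e_1$ |
| $[1,2]$ | $(1,\ 1,\ 1)$ | $(5t-1)e_1+(t-1)(e_2+e_3)$ |

In each row $\pi=t(w-B\tilde u)$, $|\tilde u|\leqslant6$, and $\langle b_i,\pi\rangle\in\partial|\cdot|(\tilde u_i)$ for $i\leqslant4$. By (11),

$$|v-\pi|^2=t\langle v-\pi,\eta\rangle-t\langle v-\pi,B(u-\tilde u)\rangle\leqslant2c_0|v-\pi|+C\kappa.$$

For small $c_0$ it follows that $|v-\pi|\leqslant1/100$. The table gives $0\leqslant\langle b_5,\pi\rangle\leqslant8/9$. Hence $U_5(v)=0$, and $u$ is the unconstrained minimizer.

For $t\leqslant1/10$ we get $u=0$. For $1/10\leqslant t<2$, comparison with the zero vector gives $|u|\leqslant C$. If $t\geqslant3/4$, then $|\langle b_4,v\rangle|<1$, so $u_4=0$ and $|u-u^\dagger|=|Bu-w|$. If $t\leqslant3/4$, then $u_3=0$, so $|Bu-w|\geqslant1$. These facts imply the assertions. □

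For the model problem, (2) becomes

$$v_0:=0,\qquad v_{n+1}:=v_n+h_n\rho_n,\qquad\rho_n:=w-BU(v_n), \tag{12}$$

with steps $h_n\geqslant0$. Put $t_n:=\sum_{k<n}h_k$. The iteration does use the fifth unknown, even for exact data.

**Lemma 4.2.** *There is $c_1\in(0,1]$ such that $U_5(v_n)\geqslant1/7$ whenever $2/3\leqslant t_n\leqslant3/4$ and*

$$\kappa+\sum_{k<n}|v_{k+1}-v_k|^2\leqslant c_1\hat\kappa^2. \tag{13}$$

*For such $t_n$, condition (13) holds if $3\kappa\leqslant c_1\hat\kappa^2$ and all $h_k\leqslant\kappa/15$.*

**Proof.** Define

$$g(t):=\frac9{40}\Big(1-\exp\Big(-\frac{320}{81\hat\kappa}\big(t-\tfrac58\big)_+\Big)\Big).$$

For $t\geqslant2/3$ we have $g(t)\geqslant\frac9{40}(1-\mathrm e^{-40/27})>1/6$. Let $\ell:=\pi$ on $[0,\frac14]$ and

$$\ell(t):=\big(1,\ t+\tfrac14,\ t\big)-\tfrac89(0,2,-1)\int_0^tg,\qquad\tfrac14\leqslant t\leqslant\tfrac34.$$

Let $\bar u$ equal $0$ on $(0,\frac18)$, $e_4$ on $(\frac18,\frac14)$ and $5e_1+ge_5$ on $(\frac14,\frac34)$. Then $\ell'=w-B_0\bar u$.

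On $[\frac14,\frac34]$ we have $\frac12\leqslant\ell_2\leqslant1$ and $0\leqslant\ell_3\leqslant\frac{31}{40}$. Hence $\langle b_i,\ell\rangle\in\partial|\cdot|(\bar u_i)$ for $i\leqslant4$ throughout. The quantity $\langle b_5,\ell\rangle$ lies in $[0,1]$ for $t\leqslant5/8$ and equals $1$ at $t=5/8$. Afterwards its derivative is $\frac89-\frac{320}{81}g=\hat\kappa g'$. Therefore $U_5(\ell)=g=\bar u_5$.

Let $v(t)$ interpolate the points $(t_k,v_k)$ linearly and put $\xi:=v-\ell$. On $(t_k,t_{k+1})$,

$$\xi'=\rho_k-\ell'=-B(U(v_k)-\bar u)-(B-B_0)\bar u.$$

Using (11) in the first four coordinates and the monotonicity of $S$ in the fifth, we get

$$\langle v_k-\ell,\xi'\rangle\leqslant C\kappa+C\varepsilon|v_k-\ell|.$$

Since $\xi=v_k-\ell+(t-t_k)\rho_k$ and $\varepsilon\leqslant\kappa$, it follows that

$$\tfrac12(|\xi|^2)'\leqslant|\xi|^2+C\kappa+Ch_k(1+|\rho_k|^2).$$

Gronwall's inequality gives

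$$|v_m-\ell(t_m)|^2\leqslant C\Big(\kappa+\sum_{k<m}h_k^2(1+|\rho_k|^2)\Big),\qquad m\leqslant n. \tag{14}$$

Assume inductively that $|\rho_k|\geqslant1$ for $k<m$. For small $c_1$, (13) and (14) yield $|v_m-\ell(t_m)|\leqslant\hat\kappa/200$. Thus $U_3(v_m)=0$ and $U_5(v_m)\geqslant0$, so the third component of $\rho_m$ is at least $1$. This completes the induction, and

$$U_5(v_n)\geqslant g(t_n)-\tfrac3{200}>\tfrac17.$$

For the last assertion, note that $v\mapsto BU(v)-w$ is the gradient of a convex function and has Lipschitz constant at most $15/\kappa$. By cocoercivity, $|\rho_k|$ is nonincreasing when $h_k\leqslant\kappa/15$. The sum in (13) is then at most $\frac\kappa{15}\cdot\frac34|w|^2\leqslant2\kappa$. □

For other data, the fifth unknown stays active for ever.

**Lemma 4.3.** *Replace $w$ by $b_5$ in (12) and let all $h_k\leqslant\kappa/15$. Then $U_5(v_n)\geqslant1/2$ whenever $t_n\geqslant2/3$.*

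**Proof.** We have $|\langle b_i,b_5\rangle|\leqslant\frac9{10}|b_5|^2$ for $i\leqslant4$. So, for $0\leqslant z\leqslant1+\hat\kappa\leqslant10/9$, only the fifth component of $U(zb_5/|b_5|^2)$ can be nonzero. On this segment the iteration reads

$$z_{n+1}=z_n+h_n|b_5|^2\big(1-\hat\kappa^{-1}(z_n-1)_+\big).$$

The right-hand side is nondecreasing in $z_n$ and has the fixed point $1+\hat\kappa$. Hence the sequence $z_n$ is nondecreasing and stays in $[0,1+\hat\kappa]$. If $U_5(v_n)<1/2$, then $z_n\geqslant\frac12|b_5|^2t_n\geqslant\frac{320}{243}>\frac{10}9$, a contradiction. □

## 5. Construction of the ill-posed problems

Let $\Omega\subset\mathbb R^d$ be a bounded domain, let $\mathcal X=L^2(\Omega)$, and let $P$ be given by (3) with any $\beta>0$.

**Definition 5.1.** *An orthonormal sequence $\{\varphi_i\}$ is called $R$-diagonal with weights $\omega_i>0$ if $R(\varphi_i)=\omega_i$ and $R(x)\geqslant\sum_i\omega_i|\langle x,\varphi_i\rangle|$ for all $x\in\mathcal X$.*

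Since $R$ is subadditive, absolutely homogeneous and lower semicontinuous, equality then holds on the closed span $V$ of the sequence. The orthogonal projection $\Pi$ onto $V$ thus satisfies $P(\Pi x)\leqslant P(x)$. Consequently $\nabla P^*$ maps $V$ into $V$, and the Tikhonov minimizers for an operator vanishing on $V^\perp$ lie in $V$.

We arrange such a sequence in blocks $\varphi_{j,1},\dots,\varphi_{j,5}$, $j\geqslant j_0$. The first four elements of block $j$ have weight $\omega_j$ and the fifth has weight $\hat\omega_j$. Given numbers $m_j>0$, put

$$T_j:=\Big(\frac98\Big)^j,\qquad a_j:=\sqrt{\frac{m_j}{T_j}},\qquad\kappa_j:=\frac{m_j}{\beta\omega_j^2},\qquad\hat\kappa_j:=\frac{m_j}{\beta\hat\omega_j^2}.$$

Define $u_j(x)\in\mathbb R^5$ by $u_{j,i}(x):=R(\varphi_{j,i})\langle x,\varphi_{j,i}\rangle/m_j$. Let $Q_j$ be the model penalty with parameters $\kappa_j,\hat\kappa_j$. For $x\in V$,

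$$P(x)=\sum_jm_jQ_j(u_j),\qquad\|x\|^2=\beta\sum_jm_j\Big(\kappa_j\sum_{i\leqslant4}u_{j,i}^2+\hat\kappa_ju_{j,5}^2\Big). \tag{15}$$

We shall take $\kappa_j$ much smaller than $\hat\kappa_j$, so that an error in the fifth unknown is far more costly than an error in the others.

Say that a sequence has *order* $\sigma$ if it is asymptotically equal to $cj^{\sigma'}T_j^{-\sigma}$ for some $c>0$ and $\sigma'\in\mathbb R$. We assume the following.

(C) The sequences $m_j$, $\kappa_j$ and $\hat\kappa_j$ have orders in $[0,1)$, $(0,1]$ and $\{0\}$, respectively. Moreover $\sum m_j<\infty$, $\hat\kappa_j\leqslant1/9$ and $T_j\kappa_j\to\infty$.

We take $j_0$ so large that $1/T_j\leqslant\kappa_j\leqslant\min\{c_0,c_1\hat\kappa_j^2/3\}$, that $a_j$ and $m_j\kappa_j$ decrease geometrically, and that $a_jT_j$ increases geometrically. Up to constant factors, $T_j\kappa_j$ is increasing and $m_j\hat\kappa_j$ is decreasing.

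Let $\mathcal Y:=\ell^2(\mathbb R^5)\oplus V^\perp$, and let $K$ be an injective compact operator on $V^\perp$. Define

$$A_0x:=\big((a_jB_0u_j(x))_j,\ 0\big),\qquad A_1x:=\big((a_jB_{1/T_j}u_j(x))_j,\ K(x-\Pi x)\big).$$

The squared norm of block $j$ is at most $15/(\beta T_j\kappa_j)$. Both operators are therefore compact and of infinite rank, and $A_1$ is injective.

Let $x^\dagger\in V$ be given by $u_j(x^\dagger)=u^\dagger$ for all $j$. For both operators it is the $P$-minimizing solution with data $y=((a_jw)_j,0)$. Finally, let $J=J(\delta)$ be the largest index with $c_0a_J\geqslant\delta$, so that $a_J\asymp\delta$.

**Proposition 5.1.** *Assume (C). For all sufficiently small $\delta$ the following statements hold.*

*(i) Let $A=A_0$. There is $\tau_0$, independent of $\delta$, such that for each fixed $\tau'\geqslant\tau_0$ and all admissible data,*
$$\|x_T^\delta-x^\dagger\|^2\leqslant Cm_J\kappa_J.$$

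*(ii) Let $A\in\{A_0,A_1\}$ and $\bar\mu<\infty$. There are admissible data such that, for every choice of steps $\mu_n\in[0,\bar\mu]$,*
$$\inf_{n\geqslant0}\|x_n^\delta-x^\dagger\|^2\geqslant c\,m_J\hat\kappa_J.$$

**Proof.**

(i) Write block $j$ of $y^\delta$ as $a_j(w+\eta_j)$, so that $\sum a_j^2|\eta_j|^2\leqslant\delta^2$. By (15), the Tikhonov problem splits into model problems with $t=1/(\alpha T_j)$.

Let $\alpha\geqslant1/T_J$. For $j\leqslant J$ we have $|\eta_j|\leqslant\delta/a_J\leqslant c_0$. For $j>J$ we have $t|\eta_j|\leqslant T_J\delta/(T_ja_j)\leqslant c_0$. Lemma 4.1 thus applies in every block. Since $m_j\kappa_j=T_j\kappa_ja_j^2$, it gives

$$\begin{aligned}\|x_\alpha^\delta-x^\dagger\|^2&\leqslant C\sum_{j\leqslant J}T_j\kappa_ja_j^2|B_0u_j-w|^2+C\sum_{j>J}m_j\kappa_j\\&\leqslant CT_J\kappa_J\big(\|A_0x_\alpha^\delta-y\|^2+a_J^2\big).\end{aligned} \tag{16}$$

For $\alpha=1/T_J$ the same lemma gives

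$$\|A_0x_\alpha^\delta-y\|^2\leqslant C\Big(\delta^2+\sum_{j\leqslant J}\frac{a_j^2T_j^2}{T_J^2}+\sum_{j>J}a_j^2\Big)\leqslant C\delta^2.$$

For large $\tau'$ the discrepancy principle therefore selects some $\alpha\geqslant1/T_J$, and (16) proves (i).

(ii) Let $k$ be the least index with $8a_k\leqslant\delta$. Then $|k-J|$ is bounded. We obtain $y^\delta$ from $y$ by replacing $w$ by $b_5$ in block $k$. These data are admissible because $|w-b_5|\leqslant8$.

By induction, $x_n^\delta\in V$ and $\lambda_n$ has no component in $V^\perp$. Block $j$ of $\lambda_n$, multiplied by $a_j/m_j$, follows (12) with $h_n=\mu_n/T_j$, and with $b_5$ in place of $w$ if $j=k$. Moreover $u_j(x_n^\delta)=U(v_n)$.

Choose $j_1$ such that $\bar\mu/T_j\leqslant\kappa_j/15$ for $j\geqslant j_1$, and $j_2$ such that $T_{j_2}\geqslant6T_{j_1}$. For small $\delta$ we have $k>j_2$. Put $M_n:=\sum_{i<n}\mu_i$. There are three cases.

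- If $M_n<\frac23T_{j_1}$, then $t_n<1/8$ in block $j_2$. There $v_n=t_nw$ and $U(v_n)=0$, so the error exceeds a positive constant.
- If $\frac23T_{j_1}\leqslant M_n<\frac23T_k$, then $M_n/T_j\in[\frac23,\frac34]$ for some $j_1\leqslant j<k$, because $\frac34T_j=\frac23T_{j+1}$. Lemma 4.2 gives $u_{j,5}(x_n^\delta)\geqslant1/7$.
- If $M_n\geqslant\frac23T_k$, lemma 4.3 gives $u_{k,5}(x_n^\delta)\geqslant1/2$.

In the last two cases, (15) yields $\|x_n^\delta-x^\dagger\|^2\geqslant\beta m_j\hat\kappa_j/49$ for some $j\leqslant k$. This is at least $c\,m_J\hat\kappa_J$. □

Since $p=s=2$, part (ii) covers both (R1) and (R2) with any finite $\bar\mu$. It also covers steps in $[0,\bar\mu]$ and stopping indices chosen with knowledge of $x^\dagger$.

## 6. Applications

### 6.1. Sparse reconstruction

For $R=\|\cdot\|_{L^1(\Omega)}$ the penalty is continuous, so theorem 3.2 applies. We show that its exponent $1/2$ cannot be increased.

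**Theorem 6.1.** *Let $R=\|\cdot\|_{L^1(\Omega)}$, $d\geqslant1$, $\beta>0$ and $0<\nu<1$. There are a compact operator into a Hilbert space and a $P$-minimizing solution $x^\dagger\in L^\infty(\Omega)$ such that the following statements hold for all small $\delta$.*

*(i) If $\tau'$ is sufficiently large, then $\|x_T^\delta-x^\dagger\|_{L^2}\leqslant C\delta^\nu|\ln\delta|$ for all admissible data. Moreover, $x_T^\delta\to x^\dagger$ in $L^\infty(\Omega)$.*

*(ii) For each $\bar\mu<\infty$ there are admissible data such that, for all steps in $[0,\bar\mu]$ and all $n$,*
$$\|x_n^\delta-x^\dagger\|_{L^2}\geqslant c\,\delta^{\nu/2},\qquad\|x_n^\delta-x^\dagger\|_{L^\infty}\geqslant c.$$

**Proof.** The $L^2$-normalized indicator functions of disjoint sets are $R$-diagonal, and their weights are the square roots of the measures. Take

$$m_j:=T_j^{-\nu/(2-\nu)},\qquad\omega_j:=1/j,\qquad\hat\omega_j^2:=9m_j/\beta.$$

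For large $j_0$ the required sets fit into $\Omega$. We have $\kappa_j=j^2m_j/\beta$ and $\hat\kappa_j=1/9$, so (C) holds. Since $m_j=a_j^\nu$ and $J\asymp|\ln\delta|$, proposition 5.1 gives both $L^2$ estimates.

On the sets of block $j$, a function in $V$ takes the values $\beta\kappa_ju_{j,i}$, $i\leqslant4$, and $\beta u_{j,5}/9$. In particular $x^\dagger$ is bounded. For $x_T^\delta$ all fifth coordinates vanish, while $|u_j-u^\dagger|$ is uniformly bounded and tends to zero for each $j$. As $\kappa_j\to0$, the convergence is uniform. The three cases in the proof of proposition 5.1(ii) give the lower bound in $L^\infty(\Omega)$. □

**Remark 6.1.** After an initial phase, every iterate in this example has a peak of height at least $\beta/63$ outside the support of $x^\dagger$. The Tikhonov solution vanishes on the set carrying that peak.

### 6.2. TV regularization

To obtain a $TV$-diagonal sequence we localize the well-known calibration of a ball (see [1]). Call $\omega>0$ *attainable* in an open cube $W\subset\Omega$ if there are a function $\varphi$ and a Lipschitz vector field $\zeta$, compactly supported in $W$, with

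$$\|\varphi\|_{L^2}=1,\qquad TV(\varphi)=\omega,\qquad|\zeta|\leqslant1,\qquad\operatorname{div}\zeta=\omega\varphi.$$

Such functions in disjoint cubes form a $TV$-diagonal sequence. Indeed, every finite sum $\sum\pm\zeta_i$ can be used, after mollification, in the dual definition of $TV(x)$.

**Lemma 6.1.** *If $d\geqslant3$, every $\omega>0$ is attainable in every cube. If $d=2$, there is $\omega_*>0$ such that all positive integer multiples of $\omega_*$ are attainable in every cube.*

**Proof.** We start with the unit cube and two distinct points $q_\pm$ in it. Let $F(x):=x/|x|^d$, and let $\phi$ be a smooth cut-off function with small support which equals $1$ near the origin. Put

$$Z_0:=(\phi F)(\cdot-q_+)-(\phi F)(\cdot-q_-).$$

The cube with $q_\pm$ removed is connected. On it, $\operatorname{div}Z_0$ is smooth, compactly supported and of mean zero. On a connected open set, every such function is the divergence of a smooth, compactly supported field $Z_1$ [3, section 5]. Thus $Z:=Z_0-Z_1$ is divergence free away from $q_\pm$ and equals $\pm F(\cdot-q_\pm)$ near these points.

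For small $r$ let $D_\pm$ be the balls of radius $r$ around $q_\pm$. Define $\zeta:=\pm(x-q_\pm)/r$ on $D_\pm$ and $\zeta:=r^{d-1}Z$ elsewhere. Then $\zeta$ is Lipschitz, $|\zeta|\leqslant1$, and

$$\operatorname{div}\zeta=\frac drf,\qquad f:=\mathbf 1_{D_+}-\mathbf 1_{D_-}.$$

On $\partial D_\pm$ the field $\pm\zeta$ is the outer normal, so $\int f\operatorname{div}\zeta=TV(f)$. Hence $\omega_*:=\frac dr\|f\|_{L^2}$ is attainable.

Now place $k^d$ disjoint copies, dilated by a factor $l$, in $W$. This is possible whenever $kl$ does not exceed the side length of $W$, and it gives the weight $\omega_*k^{d/2}l^{d/2-1}$. For $d=2$ this equals $k\omega_*$. For $d\geqslant3$ it takes all positive values. □

**Theorem 6.2.** *Let $R=TV$ and $\beta>0$. Let $\theta>1/2$ if $d\geqslant3$, and $\theta>1$ if $d=2$. There are compact operators $A_0$ and $A_1$ into a Hilbert space, with $A_1$ injective, and a common $P$-minimizing solution $x^\dagger$ such that the following statements hold for all small $\delta$.*

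*(i) For $A_0$, sufficiently large $\tau'$ and all admissible data,*
$$\|x_T^\delta-x^\dagger\|\leqslant C\delta|\ln\delta|^{1/2}.$$

*(ii) For $A_1$, $\alpha=\delta$ and all admissible data,*
$$\|x_\alpha^\delta-x^\dagger\|\leqslant C\delta^{1/2}.$$

*(iii) For either operator and each $\bar\mu<\infty$ there are admissible data such that, for all steps in $[0,\bar\mu]$,*
$$\inf_{n\geqslant0}\|x_n^\delta-x^\dagger\|\geqslant c\,|\ln\delta|^{-\theta}.$$

*(iv) For $A_0$, rule (R1) with $\bar\mu=\infty$, any $\tau>1$ and $y^\delta=y$,*
$$\|x_N^\delta-x^\dagger\|\geqslant c\,|\ln\delta|^{-\theta}.$$

**Proof.** We apply lemma 6.1 in a sequence of disjoint cubes. For $d\geqslant3$ take $m_j:=j^{-2\theta}$ and choose the weights so that $\kappa_j=j/T_j$ and $\hat\kappa_j=1/9$. For $d=2$ take $m_j:=j^{-\theta}$, $\hat\omega_j:=\omega_*$, and integer multiples $\omega_j$ of $\omega_*$ such that $T_j\kappa_j/j\to1$. In both cases (C) holds for large $j_0$, and

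$$m_j\hat\kappa_j\asymp j^{-2\theta},\qquad m_j\kappa_j\asymp ja_j^2\leqslant C/T_j,\qquad J\asymp|\ln\delta|.$$

Proposition 5.1 now gives (i) and (iii).

For (ii), split $y^\delta=y'+y''$ orthogonally, with $y'$ in the closure of the range of $A_0$. Then $\|y'-y\|\leqslant\delta$ and $\|y''\|\leqslant\delta$. Let $x$ minimize

$$F(z):=\tfrac12\|A_0z-y'\|^2+\delta P(z).$$

For small $\delta$ we have $\delta\geqslant1/T_J$, so lemma 4.1 applies in every block, as in the proof of proposition 5.1. It gives

$$\|x-x^\dagger\|^2\leqslant C\sum_{T_j\leqslant1/\delta}\big(ja_j^2|\eta_j|^2+\delta^2T_j\big)+C\sum_{T_j>1/\delta}T_j^{-1}\leqslant C\delta.$$

Put $D:=A_1-A_0$. We have $x\in V$ and $u_{j,5}(x)=0$. The numbers $u_{j,4}(x)$ are bounded and vanish for $T_j\leqslant1/\delta$. Therefore

$$\|Dx\|^2\leqslant C\sum_{T_j>1/\delta}a_j^2T_j^{-2}\leqslant C\delta^3.$$

The ranges of $D$ and $A_0$ are orthogonal, so the Tikhonov functional for $A_1$ is $F(z)+\frac12\|Dz-y''\|^2$. By the strong convexity of $F$,

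$$\frac\delta{2\beta}\|x_\alpha^\delta-x\|^2\leqslant F(x_\alpha^\delta)-F(x)\leqslant\frac12\|Dx-y''\|^2\leqslant C\delta^2.$$

This proves (ii).

For (iv), rule (R1) with $G_2=1/\beta$ gives $\mu_n\|A_0^\star r_n\|^2\leqslant\|r_n\|^2/\beta$. By (6),

$$\sum_{n<N}\|A_0^\star(\lambda_{n+1}-\lambda_n)\|^2\leqslant\frac{\Delta_0}{\beta\gamma},\qquad M_N=\sum_{n<N}\mu_n\leqslant\frac{\Delta_0}{\gamma\delta^2}.$$

In block $j$ we have $v_n\in\mathbb R^3$, with components $\langle A_0^\star\lambda_n,\varphi_{j,i}\rangle/\omega_j$. Hence

$$\sum_{n<N}|v_{n+1}-v_n|^2\leqslant\frac{\Delta_0\kappa_j}{\gamma m_j}.$$

This bound decays exponentially in $j$, whereas $\hat\kappa_j$ decays at most polynomially. So (13) holds with $n=N$ for all $j\geqslant j_1$, where $j_1$ does not depend on $\delta$.

If $M_N<\frac23T_{j_1}$, the error exceeds a constant, as in the first case of proposition 5.1(ii). Otherwise $M_N/T_j\in[\frac23,\frac34]$ for some $j_1\leqslant j\leqslant C|\ln\delta|$. Lemma 4.2 and (15) then give $\|x_N^\delta-x^\dagger\|\geqslant cj^{-\theta}$. □

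By remark 3.1, statements (i) and (iii) cannot both hold for $A_0$ with $\theta=1/2$. The range of $\theta$ is therefore exact for $d\geqslant3$. The example also shows that the hypothesis $\partial P(x^\dagger)\ne\emptyset$ cannot be removed from theorem 3.2, even if $1/s$ is replaced by an arbitrarily small positive exponent.

## 7. Summary

The iteration of Boţ and Hein always stays close to Tikhonov regularization in the sense of $L^s(\mathrm d\delta/\delta)$. With Hilbert data, capped steps and a subdifferentiable penalty, it loses at most an $s$th root in the worst case. For $s=2$ both exponents are sharp, and the examples use the two penalties for which the method was proposed. Fast convergence of Tikhonov regularization thus need not carry over to the iteration with bounded steps, however it is stopped.

The operators were built for this purpose, and the examples that use the discrepancy principle for Tikhonov regularization need a sufficiently large constant $\tau'$. We have not settled sharpness for $s>2$, the range $1/2<\theta\leqslant1$ for $TV$ in the plane, or $TV$ on an interval. It would be of particular interest to know whether a comparable gap occurs for convolution operators.
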